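# Regularized Stein Variational Gradient Descent: Polylogarithmic Iteration Complexity without Source Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known convergence rates in KL-divergence for the Regularized Stein Variational Gradient Flow assume a source condition along its unknown trajectory. In discrete time, they also require a step size at most of the order of the regularization parameter. We remove both requirements for log-Sobolev targets on $\mathbb R^d$ with gradient-Lipschitz potential. With a suitable bandwidth and regularization, the flow and its time-discretization converge at the rate of the Wasserstein Gradient Flow, up to any prescribed error $\epsilon$. For analytic potentials in fixed dimension, $\mathrm{polylog}(1/\epsilon)$ iterations suffice. The result extends to the implementable $N$-particle algorithm, whose last iterate has mean squared integration error $\mathrm{polylog}(N)/N$ after $\mathrm{polylog}(N)$ iterations.

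**MSC Subject Classification.** 35Q62, 65C35, 65M75, 82C22.

**Keywords.** Stein variational gradient descent, regularization, log-Sobolev inequality, backward error analysis, particle-based sampling.

## 1. Introduction

Let $\pi=e^{-V}$ be a probability density on $\mathbb R^d$, to be sampled using evaluations of $\nabla V$. Suppose that $\pi$ satisfies the log-Sobolev inequality (LSI)
$$\mathrm{KL}(\rho|\pi)\le\frac1{2\lambda}I(\rho|\pi),\qquad I(\rho|\pi):=\int\Big|\nabla\log\frac\rho\pi\Big|^2d\rho .$$
The KL-divergence then decays like $e^{-2\lambda t}$ along its Wasserstein Gradient Flow (WGF) [JKO98]. The velocity of that flow is undefined for empirical measures. Stein Variational Gradient Descent (SVGD) [LW16] therefore smooths it by the integral operator $\mathcal T_{k,\rho}$ of a kernel $k$. He, Balasubramanian, Sriperumbudur and Lu [HBSL22] undo most of this smoothing in their Regularized Stein Variational Gradient Flow (R-SVGF),
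$$\partial_t\rho_t=\nabla\cdot(\rho_t\,g_{\rho_t}),\qquad g_\rho=\big((1-\nu)\mathcal T_{k,\rho}+\nu I\big)^{-1}\mathcal T_{k,\rho}\nabla\log\frac\rho\pi. \tag{1}$$
Its space-time discretization is called R-SVGD.

Their convergence theorems under LSI [HBSL22, Theorems 4 and 6] rest on a *source condition*. For the iterates $\rho^n$, it asks that $R_n=\|\mathcal T_{k,\rho^n}^{-\gamma_n}\nabla\log(\rho^n/\pi)\|_{L_2(\rho^n)}$ be finite for some $\gamma_n\in(0,\frac12]$. Their Theorem 6 gives the contraction factor $1-\lambda h_{n+1}/(2(1-\nu_{n+1}))$ provided, among other things, that
$$\frac{\nu_{n+1}}{1-\nu_{n+1}}\le\Big(\frac{I(\rho^n|\pi)}{2R_n^2}\Big)^{1/(2\gamma_n)},\qquad h_{n+1}\le C\nu_{n+1}. \tag{2}$$
If constant step sizes satisfy these conditions, $O(\log(1/\epsilon))$ iterations give accuracy $\epsilon$. This is verified there for Gaussian densities and the linear kernel. In general, no bound on $R_n$ is available. For bounded kernels, the step-size rule can even exclude geometric convergence between two Gaussians (Remark 2).

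The closest subsequent work is [HBBG26]. It gives finite-particle rates for time averages of R-SVGD in a kernelized Fisher information, and uses a source condition to pass to the Fisher information and to $W_1$. For SVGD, [BBG25, LGLN26] bound the squared kernel Stein discrepancy (KSD) of time averages by $O(1/N)$, the latter after $N^2$ iterations. In continuous time, stronger conclusions are known for target-adapted kernels [CSW24, TdH26] and for Riesz kernels on the torus [CCCF26].

We avoid source conditions by never estimating the regularity of $\rho^n$. We compare $\rho^n$ in relative entropy with densities $\mu_n$ whose regularity can be proved. A small entropy then yields derivative bounds for the velocity, and these permit step sizes far larger than $\nu$.

For this argument to close, the entropy must be almost as small as $\nu$. The WGF cannot serve as $\mu_n$, because its discretization error is too large. Its forward Euler scheme cannot serve either, because that scheme loses derivatives at every step [XL24]. We instead construct analytic densities that solve the forward Euler scheme up to an exponentially small defect on a large ball.

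Several ingredients have precedents:

- Entropy comparison with a Fokker–Planck solution appears in [BV23]. See [ISH25] for sampling guarantees that assume a small score error.
- The one-step expansion is of the kind used in [KSA+20].
- Tracking the joint particle density follows [BBG25, HBBG26].
- Exponentially small defects are the theme of backward error analysis [BG94, HL97].
- Lemma 1 uses the local polynomial method for sampling inequalities [RZ10].
- Lemma 3 is a complex version of coupling by change of measure [ATW06].

### 1.1. Summary of Contributions

1. For the time-discretized R-SVGF, we prove $\mathrm{KL}(\rho^n|\pi)\le2e^{-2\lambda nh}\mathrm{KL}(\rho_0|\pi)+\epsilon$ for all $n$, with no hypothesis on the trajectory (Theorem 1). The flow satisfies the same bound (Corollary 1).
2. The iteration complexity is $(\log(1/\epsilon))^{O(d)}$ for analytic potentials and $\epsilon^{-O(d/j)}$ for potentials with bounded $j$-th derivatives. The case $j=2$ is the target class of [HBSL22, Theorem 6].
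3. For R-SVGD, we prove the corresponding bound for the joint law of the particles (Theorem 2). For analytic potentials, the last iterate attains the Monte Carlo rate up to logarithms after polylogarithmically many iterations (Corollary 2).

The bandwidth is tuned to $\epsilon$, the initial density must be regular (any nondegenerate Gaussian will do), and the dependence on $d$ is exponential. We do not bound the Fisher information of the iterates.

### 1.2. Organization

Section 2 contains the assumptions and basic identities. Section 3 proves convergence in the population limit from two propositions, whose proofs are deferred to Sections 4 and 5. Section 6 treats the particle algorithm.

### 1.3. Notations

- $B_M$ is the ball of radius $M$ about the origin, and $\mathbb T_\sigma=\{x+iy\in\mathbb C^d:|y|<\sigma\}$.
- For matrices, $|\cdot|$ is the Hilbert–Schmidt norm. We write $\|D^jG\|_\infty=\max_{|\alpha|=j}\|\partial^\alpha G\|_\infty$.
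- $\mathcal H$ is the space of vector fields with components in the reproducing kernel Hilbert space of $k$.
- For a density $\mu=e^{-U}$, we set $\mathcal A_\mu\phi=\nabla\cdot\phi-\phi\cdot\nabla U$. For all densities used below, integration by parts gives $\int\mathcal A_\mu\phi\,d\mu=0$ when $\phi$ and $\nabla\phi$ are bounded.
- Constants $C,c>0$ may change between lines. They depend only on $d$ and the functions $\kappa,V,V_0$ below.

## 2. Preliminaries on the Kernel and the Target

**Assumption K.** The kernel is $k(x,y)=\kappa((x-y)/\ell)$, with $\kappa(z)=\int e^{i\xi\cdot z}\mathfrak s(\xi)d\xi$. Here $\mathfrak s$ is an even probability density that is bounded below near the origin and has a finite exponential moment.

Gaussian and inverse multiquadric kernels qualify. The norm $\|\phi\|_{\mathcal H}^2$ is a fixed multiple of $\int|\hat\phi(\xi)|^2/(\ell^d\mathfrak s(\ell\xi))\,d\xi$. Since $\int|\xi|^{2j}\mathfrak s\le C^{j+1}(2j)!$, Cauchy–Schwarz gives
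$$\|D^j\phi\|_\infty\le C^{j+1}j!\,\ell^{-j}\|\phi\|_{\mathcal H}. \tag{3}$$
The lower bound on $\mathfrak s$ gives $c_0>0$ such that
$$\|\phi\|_{\mathcal H}^2\le C\ell^{-d}\|\phi\|^2_{L_2(\mathbb R^d)}\qquad\text{if }\operatorname{supp}\hat\phi\subset B_{2c_0/\ell}. \tag{4}$$

For a probability measure $\rho$ with finite first moment, define an inner product on $\mathcal H$, with norm $\|\cdot\|_\rho$, by
$$\langle\phi,\phi'\rangle_\rho=(1-\nu)\int\phi\cdot\phi'\,d\rho+\nu\langle\phi,\phi'\rangle_{\mathcal H}.$$
As in [HBSL22, Proposition 2], the field in (1) is the unique $g_\rho\in\mathcal H$ with
$$\langle g_\rho,\phi\rangle_\rho=-\int\mathcal A_\pi\phi\,d\rho\qquad\text{for all }\phi\in\mathcal H. \tag{5}$$
This definition does not require a density. Subtracting (5) for two measures gives
$$\langle g_\rho-g_{\rho'},\phi\rangle_\rho=\int\Theta\,d(\rho-\rho'),\qquad\Theta=-\mathcal A_\pi\phi-(1-\nu)g_{\rho'}\cdot\phi. \tag{6}$$
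The time-discretized R-SVGF is
$$\rho^{n+1}=(\mathrm{id}-hg_{\rho^n})_\#\rho^n,\qquad\rho^0=\rho_0. \tag{7}$$

**Assumption V.** The probability densities $\pi=e^{-V}$ and $\rho_0=e^{-V_0}$ have $C^2$ potentials with bounded Hessians. The target satisfies LSI with constant $\lambda>0$, and $\rho_0$ is sub-Gaussian.

LSI implies sub-Gaussian tails [BGL14], so we can fix $a>0$ with $\int e^{4a|x|^2}d(\pi+\rho_0)<\infty$.

We measure further smoothness by band-limited approximation. Fix a real even $\psi$ with $\hat\psi\in C_c^\infty(B_2)$ and $\hat\psi=1$ on $B_1$, and put $G_K=G*K^d\psi(K\cdot)$. Jackson's inequality reads
$$\|G-G_K\|_\infty\le(C/K)^j\|D^jG\|_\infty,\qquad j\ge1. \tag{8}$$
Indeed, the operator $\Pi G=G-G_{K/3}$ commutes with derivatives, satisfies $\|\Pi G\|_\infty\le(C/K)\|DG\|_\infty$, and fixes $G-G_K$. Applying it $j$ times gives (8).

**Definition 1.** A number $\Lambda\ge\log(1/\epsilon)$ is an *$\epsilon$-resolution* if
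$$\|V-V_\Lambda\|_\infty+\|\nabla V-\nabla V_\Lambda\|_\infty+\|V_0-(V_0)_\Lambda\|_\infty\le\epsilon^2.$$

**Remark 1.** By (8), the following choices are $\epsilon$-resolutions for small $\epsilon$.

- (i) If $D^jV$ and $D^jV_0$ are bounded for some $j\ge2$, take $\Lambda=C_j\epsilon^{-2/(j-1)}$. In particular, a resolution always exists under Assumption V.
- (ii) If $\|D^jV\|_\infty+\|D^jV_0\|_\infty\le C^jj!$ for all $j\ge2$, take $\Lambda=C\log(1/\epsilon)$. We call this the *analytic case*.

With Gaussian $\rho_0$, the analytic case includes logistic regression posteriors with Gaussian priors. It also includes finite Gaussian mixtures with a common covariance, which satisfy LSI by [BGMZ18]. In both examples, $\nabla V$ is affine plus a function that is bounded and holomorphic on a tube.

We use three elementary facts. The first is the entropy inequality
$$\int G\,d\rho\le\mathrm{KL}(\rho|\mu)+\log\int e^Gd\mu. \tag{9}$$
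Second, a real square matrix $M$ of any size with $|M|\le\frac12$ satisfies
$$|\log\det(I-M)+\operatorname{tr}M|\le|M|^2. \tag{10}$$
Third, a smooth map $T$ with $|\nabla T-I|\le\frac12$ is a diffeomorphism, and
$$\mathrm{KL}(T_\#\rho|e^{-U'})-\mathrm{KL}(\rho|e^{-U})=\int\big(U'\circ T-U-\log\det\nabla T\big)d\rho. \tag{11}$$

## 3. Convergence Results in Discrete and Continuous Time

**Theorem 1 (Decay of KL-divergence).** *There is an absolute constant $c_*$ with the following property. Under Assumptions K and V, let $\epsilon\le\epsilon_0(d,\kappa,V,V_0)$ and let $\Lambda$ be an $\epsilon$-resolution. Choose*
$$\ell=\Lambda^{-3},\qquad\nu=\epsilon\Lambda^{-8d-6},\qquad0<h\le\Lambda^{-c_*d},\qquad n_*=\Big\lceil\frac{\log(1/\epsilon)}{\lambda h}\Big\rceil. \tag{12}$$
*Then the iterates (7) satisfy*
$$\mathrm{KL}(\rho^n|\pi)\le2e^{-2\lambda nh}\,\mathrm{KL}(\rho_0|\pi)+\epsilon\qquad\text{for all }n\ge0,$$
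*and $\mathrm{KL}(\rho^n|\pi)\le\epsilon$ for all $n\ge n_*$. In the analytic case, one can take $n_*=O((\log(1/\epsilon))^{c_*d+1})$.*

We work in this setting from now on, and abbreviate
$$\theta=\log(1/\epsilon),\quad R=\Lambda^5,\quad r=\Lambda^{-8},\quad\eta=\epsilon/\theta^2,\quad\beta=\epsilon^4+\epsilon\Lambda^{-4},\quad t_n=nh.$$
Then $t_{n_*}\le C\theta\le C\Lambda$, and $\theta\beta/\eta\to0$ as $\epsilon\to0$. We decrease $\epsilon_0$ whenever needed, which makes $\Lambda$ as large as we wish. Two more conventions shorten the estimates.

- $\mathsf P$ denotes a power $\Lambda^{jd}$, where $j$ is an absolute constant that may change between occurrences but does not depend on $c_*$. We use $\mathsf Ph\le1$ for finitely many such powers, and choose $c_*$ last.
- $\mathsf o$ denotes a bound of the form $e^{-c\Lambda^2}$. It absorbs factors $\mathsf P$ and $e^{C\Lambda}$, hence also $1/\epsilon$ and $1/\nu$.

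By the choice of $\nu$,
$$\sqrt\epsilon\,\|\phi\|_{\mathcal H}\le\mathsf P\|\phi\|_\rho. \tag{13}$$

### 3.1. The Regularized Norm and its Properties

Estimating derivatives by (3) and (13) alone loses a factor $\epsilon^{-1/2}$. This loss is the origin of the restriction $h\le C\nu$ in (2). We show that it disappears on average when $\rho$ is near a regular density.

**Definition 2.** A *reference density* is a probability density $\mu=e^{-U}$ with
$$|\nabla U(x)|\le C(\Lambda+|x|),\qquad\int_{|x|>R}e^{2a|x|^2}d\mu\le e^{-\Lambda^2}.$$
Partition $\mathbb R^d$ into a grid of cubes of side $r$, and call those meeting $B_{2R}$ *cells*. A probability measure $\rho$ is *close to* $\mu$ if, for every cell $A$,
$$\rho(A)\le2\mu(A)+4\epsilon,\qquad\mu(A)\le2\rho(A)+4\epsilon,\qquad a\int_{|x|>R}|x|^2d\rho\le2\epsilon. \tag{14}$$

There are at most $\mathsf P$ cells. The target is a reference density, and every reference density is close to itself. Let $A_x$ be the cell containing $x$, and set
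$$\Gamma(x)=\frac{1+|x|}{\sqrt{\epsilon+\mu(A_x)1_{|x|\le R}}},\qquad\phi^*(x)=\sup_{|y-x|\le r}\big(|\phi|+|\nabla\phi|+|\nabla^2\phi|\big)(y).$$

**Lemma 1.** *If $\rho$ is close to a reference density $\mu$, then for all $\phi\in\mathcal H$ and $x\in\mathbb R^d$,*
$$(1+|x|)\phi^*(x)\le\mathsf P\,\Gamma(x)\|\phi\|_\rho,\qquad\int\Gamma^2d(\rho+\mu)\le\mathsf P.$$
*In particular, $\int(|\phi|^2+|\nabla\phi|^2)d\rho+\|\phi\|_\mu^2\le\mathsf P\|\phi\|_\rho^2$.*

*Proof.* By (14), each cell contributes at most $CR^2$ to the integral over $B_R$, and the exterior of $B_R$ contributes at most $C$. This proves the integral bound. For $|x|>R$, the pointwise bound follows from (3) and (13).

Let $|x|\le R$. Let $Q$ be the cube of $(2\lceil\Lambda^3\rceil+1)^d$ cells centered on $A_x$. Its side is of order $\Lambda^{-5}=1/R$, so $U$ varies by at most $C$ on $Q$. Let $p$ be the Taylor polynomial of $\phi$ at $x$ of degree $m=\lceil\Lambda\rceil$. By (3) and $\nu\ge e^{-\Lambda}/\mathsf P$,
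$$\|\phi-p\|_{C^2(Q)}\le\mathsf P(C\Lambda^{-2})^{m-1}\|\phi\|_{\mathcal H}\le\sqrt\nu\|\phi\|_{\mathcal H}\le\|\phi\|_\rho.$$

Put $M=\sup_Q|p|$. Markov's polynomial inequality bounds the derivative of a polynomial of degree $m$ on an interval of length $s$ by $2m^2/s$ times its supremum. Hence $|\nabla p|\le C\Lambda^7M$ and $|\nabla^2p|\le C\Lambda^{14}M$ on $Q$. Since $r=\Lambda^{-8}$, we have $|p|\ge M/2$ on some cell $A\subset Q$. Consequently,
$$\rho(A)M^2\le4\int_A|p|^2d\rho\le C\|\phi\|_\rho^2,\qquad\epsilon M^2\le C\epsilon\|\phi\|_{\mathcal H}^2\le\mathsf P\|\phi\|_\rho^2.$$
Also $\mu(A_x)\le C\mu(A)\le C(\rho(A)+\epsilon)$. Therefore $(\mu(A_x)+\epsilon)M^2\le\mathsf P\|\phi\|_\rho^2$. The claim follows from $\phi^*(x)\le\mathsf PM+C\|\phi\|_\rho$. ∎

Call an operator $\mathcal D\phi=M_0\cdot\phi+\operatorname{tr}(M_1\nabla\phi)$ *admissible* if its coefficients are deterministic and $|M_0(x)|+|M_1(x)|\le\mathsf P(1+|x|)$. We will need the estimate
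$$\Big|\int\mathcal D\phi\,d(\rho-\mu)\Big|\le\mathsf P\sqrt\epsilon\,\|\phi\|_\rho\qquad\text{for all }\phi\in\mathcal H. \tag{15}$$

**Lemma 2.** *Let $\mu$ be a reference density and suppose $\mathrm{KL}(\rho|\mu)\le\epsilon$. Then $\rho$ is close to $\mu$, and (15) holds for every admissible $\mathcal D$.*

*Proof.* We have $\int(\sqrt\rho-\sqrt\mu)^2\le\mathrm{KL}(\rho|\mu)\le\epsilon$. Thus $|\sqrt{\rho(A)}-\sqrt{\mu(A)}|\le\sqrt\epsilon$, which gives the first two conditions in (14). The third follows from (9) with $G=a|x|^21_{|x|>R}$, because $\int e^Gd\mu\le e^\epsilon$. By Cauchy–Schwarz, the left side of (15) is at most $\sqrt\epsilon(\|\mathcal D\phi\|_{L_2(\rho)}+\|\mathcal D\phi\|_{L_2(\mu)})$. Lemma 1 bounds both norms. ∎

### 3.2. Convergence Results for Time-discretized R-SVGF

The proof of Theorem 1 uses two intermediate results. Statements involving the index $n+1$ are made for $n<n_*$.

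**Proposition 1 (Comparison sequence).** *For $0\le n\le n_*$, there are reference densities $\mu_n=e^{-U_n}$ and fields $u_n\in\mathcal H$ with the following properties. Put*
$$S_n=\mathrm{id}-hu_n,\qquad q_n=U_{n+1}\circ S_n-U_n-\log\det\nabla S_n,\qquad e_n=\nabla V-\nabla U_n-(1-\nu)u_n.$$

- *(i) $|\nabla^2U_n|\le\mathsf P$ and $|\nabla U_{n+1}-\nabla U_n|\le\mathsf Ph$.*
- *(ii) $\|u_n\|_{\mathcal H}\le\mathsf P$, $\ \nu\|u_n\|_{\mathcal H}^2\le C\beta$, and $|e_n|\le C\sqrt\beta+C\Lambda1_{|x|>R}$.*
- *(iii) $|q_n|\le h(\mathsf o+C\Lambda|x|1_{|x|>R})$.*
- *(iv) $\int(\rho_0/\mu_0)^cd\rho_0\le1+C\epsilon^2$.*
- *(v) If $\mathrm{KL}(\rho|\mu_n)\le2\eta$, then $\int\log(\mu_n/\pi)\,d\rho\le2e^{-2\lambda t_n}\mathrm{KL}(\rho_0|\pi)+\epsilon/4$.*

**Proposition 2 (One-step stability).** *For each $n<n_*$ there are two admissible operators with the following property. Suppose that $\rho$ is close to $\mu_n$ and that (15) holds for both operators with $\mu=\mu_n$. Then $\|g_\rho\|_{\mathcal H}\le\mathsf P$, and $T=\mathrm{id}-hg_\rho$ satisfies*
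$$\int\big(U_{n+1}\circ T-U_n-\log\det\nabla T\big)d\rho\le Ch\beta.$$

Proposition 2 allows $\rho$ to be an empirical measure.

*Proof of Theorem 1.* We claim that
$$\mathrm{KL}(\rho^n|\mu_n)\le C\epsilon^2+Ct_n\beta\le\eta\qquad\text{for }n\le n_*.$$
For $n=0$, this follows from Proposition 1(iv) and Jensen's inequality. If it holds at some $n<n_*$, Lemma 2 verifies the hypotheses of Proposition 2. Then $|h\nabla g_{\rho^n}|\le\mathsf Ph\le\frac12$, and (11) proves the claim at $n+1$.

Adding Proposition 1(v), we obtain
$$\mathrm{KL}(\rho^n|\pi)\le2e^{-2\lambda t_n}\mathrm{KL}(\rho_0|\pi)+\epsilon/2\qquad\text{for }n\le n_*.$$
Since $e^{-2\lambda t_{n_*}}\le\epsilon^2$, the right side is at most $\epsilon$ at $n=n_*$.

It remains to show that this accuracy persists. Suppose $\mathrm{KL}(\rho|\pi)\le\epsilon$, and write $g=g_\rho$. Lemma 2 with $\mu=\pi$ and $\mathcal D=\mathcal A_\pi$, together with (5), gives $\|g\|_\rho^2\le\mathsf P\sqrt\epsilon\|g\|_\rho$. Thus $\|g\|_{\mathcal H}\le\mathsf P$ by (13). Now (10), (11), (5) and Lemma 1 yield
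$$\begin{aligned}\mathrm{KL}((\mathrm{id}-hg)_\#\rho|\pi)-\mathrm{KL}(\rho|\pi)&\le h\int\mathcal A_\pi g\,d\rho+Ch^2\int(|g|^2+|\nabla g|^2)d\rho\\&\le-h(1-\mathsf Ph)\|g\|_\rho^2\le0.\qquad∎\end{aligned}$$

**Remark 2 (The earlier step-size rule).** Consider a bounded kernel with $\|\nabla_1k(x,\cdot)\|_{\mathcal H}\le B$ and a potential whose gradient is $L$-Lipschitz. For a fixed $\alpha\in(1,2]$, the hypotheses of [HBSL22, Theorem 6] and Lemma 1 of that paper give, at every step,
$$h\le\frac{1-\nu}L,\qquad h\le\frac{2\nu}{\alpha^2B^2},\qquad|h\nabla g|\le1-\frac1\alpha.$$
For $|M|\le1-1/\alpha$, the power series gives $-\log\det(I-M)\le\operatorname{tr}M+\frac\alpha2|M|^2$. Since $|\nabla g|\le B\|g\|_{\mathcal H}$, the change of variables formula and (5) imply
$$\mathrm{KL}(\rho^n|\pi)-\mathrm{KL}(\rho^{n+1}|\pi)\ge(1-1/\alpha)h\nu\|g\|_{\mathcal H}^2\ge c'\|hg\|_\infty^2,$$
where $c'>0$ does not depend on $n$.

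Suppose that $\mathrm{KL}(\rho^n|\pi)=O(n^{-1-\delta})$ for some $\delta>0$. Cauchy–Schwarz on dyadic blocks then gives $\sum_n\|h_{n+1}g_{\rho^n}\|_\infty<\infty$. So $\pi$ is the image of $\rho_0$ under a map at bounded distance from the identity. Comparing tails, this is impossible for $\rho_0=\mathcal N(0,2I)$ and $\pi=\mathcal N(0,I)$. For this pair and a bounded kernel, the geometric regime of [HBSL22, Theorem 6] therefore cannot occur.

### 3.3. Convergence Results for R-SVGF

**Corollary 1.** *With $\ell$ and $\nu$ as in (12), the solution of (1) given by its characteristic flow satisfies $\mathrm{KL}(\rho_t|\pi)\le2e^{-2\lambda t}\mathrm{KL}(\rho_0|\pi)+\epsilon$ for all $t\ge0$.*

*Proof.* The characteristic equation is the ODE $\dot Y=-g_{Y_\#\rho_0}\circ Y$ in $L_2(\rho_0;\mathbb R^d)$, with $Y_0=\mathrm{id}$. For fixed $\ell$ and $\nu$, its right side has linear growth by (3) and (5). It is Lipschitz on bounded sets by (6), because $|\nabla\Theta(x)|\le\mathsf P(1+|x|+\|g_{\rho'}\|_{\mathcal H})\|\phi\|_{\mathcal H}$. Hence the ODE has a unique global solution, and its Euler approximations converge to it. Their laws are the iterates (7). Take $h=t/n$ in Theorem 1, let $n\to\infty$, and use the lower semicontinuity of the KL-divergence. ∎

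## 4. Existence of the Comparison Sequence

This section proves Proposition 1. We first replace the data by entire functions.

Let $\tilde\pi=e^{-W}$ be the probability density proportional to $e^{-V_\Lambda}$. Then $|W-V|\le2\epsilon^2$ and $|\nabla W-\nabla V|\le\epsilon^2$. The functions $\psi(\cdot+iy)$, $|y|\le2$, are bounded in Schwartz space. Hence $W$ and $(V_0)_\Lambda$ are entire, and on $\mathbb T_{2/\Lambda}$ their derivatives of order $j\le2$ are bounded by $C(1+|z|)^{2-j}$.

For $M\ge s\ge1$, let $\chi_{M,s}$ be the convolution of $1_{B_{2M}}$ with the density of $\mathcal N(0,s^2I)$. It is entire, and Gaussian tail bounds give
$$\begin{aligned}(|\chi_{M,s}|+s|\nabla\chi_{M,s}|)(x+iy)&\le Ce^{-(|x|-2M)_+^2/(4s^2)}&&\text{for }|y|\le1,\\(|1-\chi_{M,s}|+|\nabla\chi_{M,s}|)(x)&\le Ce^{-M^2/(16s^2)}&&\text{for }|x|\le M.\end{aligned}$$
Let $R_0=C_0\sqrt\theta$, with $C_0$ a large constant, and define
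$$\chi_0=\chi_{R_0,1},\qquad\chi=\chi_{R,R/\Lambda},\qquad f_0=\chi_0\,(V_\Lambda-(V_0)_\Lambda),\qquad b=\chi\nabla W.$$
Then $|1-\chi|+|\nabla\chi|\le\mathsf o$ on $B_R$. On $\mathbb T_{2/\Lambda}$,
$$|f_0|+|\nabla f_0|\le C\theta,\qquad|b|\le CR,\qquad|\nabla b|\le C\Lambda. \tag{16}$$

Let $\mathcal L=\Delta-b\cdot\nabla$ and $\bar F_t=e^{t\mathcal L}e^{f_0}$. By the maximum principle, $|\log\bar F_t|\le C\theta$ on $\mathbb R^d$. For $G$ holomorphic on $\mathbb T_\sigma$, set
$$\|G\|_{t,\sigma}=\sup\Big\{\frac{|G(x+z)|}{\bar F_t(x)}:x\in\mathbb R^d,\ z\in\mathbb C^d,\ |z|<\sigma\Big\}.$$
The semigroup is bounded in these norms uniformly in time.

**Lemma 3.** *If $\sigma\le1/\Lambda$, $s,t\ge0$ and $\|G\|_{t,\sigma}<\infty$, then $e^{s\mathcal L}G$ extends holomorphically to $\mathbb T_\sigma$, and $\|e^{s\mathcal L}G\|_{t+s,\sigma}\le C\|G\|_{t,\sigma}$.*

*Proof.* Assume $\|G\|_{t,\sigma}=1$. Put $s_0=\min(s,1/\Lambda)$ and $\tilde G=e^{(s-s_0)\mathcal L}G$. On $[0,s_0]$, let $\alpha_u=1$ if $s\le1/\Lambda$, and $\alpha_u=1-\Lambda u$ otherwise. Let $dX_u=-b(X_u)du+\sqrt2\,d\mathsf B_u$ with $X_0=x$, where $\mathsf B$ is a Brownian motion. For $|z|<\sigma$, define
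$$v_u=\frac{b(X_u+\alpha_uz)-b(X_u)+\alpha_u'z}{\sqrt2},\qquad\mathcal E(z)=\exp\Big(-\int_0^{s_0}v\cdot d\mathsf B-\frac12\int_0^{s_0}v\cdot v\,du\Big).$$
For real $z$, Girsanov's theorem applied to $X_u+\alpha_uz$ gives
$$e^{s\mathcal L}G(x+z)=\mathbb E\big[\tilde G(X_{s_0}+\alpha_{s_0}z)\,\mathcal E(z)\big].$$
For complex $z$, the process $v$ is holomorphic in $z$, and $|v|\le C$ by (16). Hence $\|\mathcal E(z)\|_{L^p}\le e^{Cps_0}$ for $p\ge1$, and the right side is holomorphic in $z$. The extensions obtained from different $x$ agree on real points, so they agree on overlaps.

For either choice of $\alpha$, we have $|\tilde G(X_{s_0}+\alpha_{s_0}z)|\le H$, where $H=\bar F_{t+s-s_0}(X_{s_0})$ has mean $\bar F_{t+s}(x)$. Hölder's inequality with $p=\Lambda$ gives
$$|e^{s\mathcal L}G(x+z)|\le C\|H\|_\infty^{1/\Lambda}(\mathbb EH)^{1-1/\Lambda}\le Ce^{C\theta/\Lambda}\bar F_{t+s}(x).$$
This proves the lemma, since $\theta\le\Lambda$. ∎

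*Proof of Proposition 1.* By (16) and Lemma 3, $\|\bar F_t\|_{t,1/\Lambda}\le C$. Cauchy's estimates then give $\sigma_0=c/\Lambda$ such that $|\bar F_t(x+z)/\bar F_t(x)-1|\le\frac14$ for $|z|<\sigma_0$. They also give $|\partial_t\log\bar F_t|\le\mathsf P$ on $\mathbb R^d$. So the norms at times at most $h$ apart differ by at most a factor $2$. Put $m=\lceil\Lambda^2\rceil$ and $\delta=\sigma_0/(4m)$, so that $1/\delta\le\mathsf P$.

**Step 1 (The defect of one Euler step).** Let $\sigma\in[\sigma_0/2,\sigma_0]$ and $\|F-\bar F_t\|_{t,\sigma}<\frac14$. Then $f=\log F$ is holomorphic, with
$$|f(x+z)-\log\bar F_t(x)|\le1\qquad\text{for }|z|<\sigma. \tag{17}$$
Define $E_hF$ by
$$E_hF(\zeta)=\frac{F(z)\exp\big(\chi(z)[W(\zeta)-W(z)]\big)}{\det(I-h\nabla^2f(z))},\qquad\zeta=z-h\nabla f(z). \tag{18}$$
If $\chi$ were $1$, this would be the density of $(\mathrm{id}-h\nabla f)_\#(F\tilde\pi)$ relative to $\tilde\pi$.

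For the moment, allow $h$ to be complex. On $\mathbb T_{\sigma-\delta/2}$, (17) gives $|\nabla f|\le C/\delta$ and $|\nabla^2f|\le C/\delta^2$. Let $|h|\le c\delta^2/R$ and $\zeta\in\mathbb T_{\sigma-\delta}$. Then $z\mapsto\zeta+h\nabla f(z)$ is a contraction of the ball $|z-\zeta|\le\delta/2$. Its fixed point is holomorphic in $\zeta$, in $h$, and in any parameter on which $F$ depends holomorphically. The exponent in (18) is at most $CR|h|/\delta$ in modulus, so $\|E_hF\|_{t,\sigma-\delta}\le C$ on this disc of values of $h$. Differentiating (18),
$$\partial_hE_hF|_{h=0}=\nabla F\cdot\nabla f+F\Delta f-F\,b\cdot\nabla f=\mathcal LF.$$
Cauchy's estimate in $h$ therefore gives, for the actual step size,
$$\|E_hF-F-h\mathcal LF\|_{t,\sigma-\delta}\le\mathsf Ph^2. \tag{19}$$

We also have $e^{h\mathcal L}F-F-h\mathcal LF=\int_0^h(h-s)e^{s\mathcal L}\mathcal L^2F\,ds$ and $\|\mathcal L^2F\|_{t,\sigma-\delta}\le\mathsf P$. By Lemma 3, the defect $\tau(F)=E_hF-e^{h\mathcal L}F$ satisfies
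$$\|\tau(F)\|_{t+h,\sigma-\delta}\le\mathsf Ph^2. \tag{20}$$
Let $F$ and $F'$ both lie within $\frac18$ of $\bar F_t$. Apply Cauchy's estimate along the complex line through them, on discs of radius $1/(8\|F-F'\|_{t,\sigma})$. This gives
$$\|\tau(F)-\tau(F')\|_{t+h,\sigma-\delta}\le\mathsf Ph^2\|F-F'\|_{t,\sigma}. \tag{21}$$

**Step 2 (Making the defect exponentially small).** Iterating $E_h$ would narrow the tube at every time step. We instead correct the whole trajectory $m$ times. Let $\sigma_j=\sigma_0-j\delta$ and $F_n^{(0)}=\bar F_{t_n}$, and define
$$F_n^{(j+1)}=\bar F_{t_n}+\sum_{i<n}e^{(t_n-t_{i+1})\mathcal L}\tau(F_i^{(j)}),\qquad n\le n_*,\quad j<m.$$
Since $n_*h\le C\Lambda$, Lemma 3 and (20) show inductively that $\|F_n^{(j)}-\bar F_{t_n}\|_{t_n,\sigma_j}\le\mathsf Ph<\frac18$, uniformly in $j$ and $n$. By (21), the quantities $D_j=\max_n\|F_n^{(j+1)}-F_n^{(j)}\|_{t_n,\sigma_{j+1}}$ satisfy $D_j\le\mathsf PhD_{j-1}\le e^{-1}D_{j-1}$.

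Set $F_n=F_n^{(m)}$. Then $F_{n+1}-E_hF_n=\tau(F_n^{(m-1)})-\tau(F_n^{(m)})$, and so
$$\|F_{n+1}-E_hF_n\|_{t_{n+1},\sigma_0/2}\le\mathsf Ph^2e^{-(m-1)}\le h\,\mathsf o. \tag{22}$$

The functions $f_n=\log F_n$ are real on $\mathbb R^d$, where $|f_n|\le C\theta$. By (17), $|\nabla f_n|\le C\Lambda$ and $|\nabla^2f_n|\le C\Lambda^2$ on $\mathbb T_{\sigma_0/4}$. Also $\|\mathcal LF_n\|_{t_n,\sigma_0/4}\le C\Lambda R$. Thus (19) and (22) give $|f_{n+1}-f_n|\le Ch\Lambda R$ on that tube, and $|\nabla f_{n+1}-\nabla f_n|\le\mathsf Ph$ on $\mathbb R^d$.

Put $U_n=W-f_n$ and $\mu_n=e^{-U_n}$, postponing normalization to Step 4. Property (i) follows. So do the two bounds required of a reference density, because $\mu_n\le e^{C\theta}\pi$.

**Step 3 (The velocities).** Let $u_n=(\chi\nabla f_n)_K$ with $K=c_0\Lambda^3$. Cauchy's estimates give $\|D^j(\chi\nabla f_n)\|_\infty\le(C\Lambda)^{j+1}j!$. Apply (8) with $j=\lfloor c\Lambda^2\rfloor$ to this field and to its gradient. We obtain $\|u_n-\chi\nabla f_n\|_{C^1}\le\mathsf o$, and therefore
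$$|u_n|\le C\Lambda,\qquad|\nabla u_n|\le C\Lambda^2,\qquad\|u_n-\nabla f_n\|_{C^1(B_R)}\le\mathsf o. \tag{23}$$
By (4), $\|u_n\|_{\mathcal H}^2\le C\ell^{-d}\Lambda^2R^d=C\Lambda^{8d+2}$. Since $e_n=\nabla(V-W)+(\nabla f_n-u_n)+\nu u_n$, property (ii) follows.

For (iii), write
$$q_n=(W\circ S_n-W)-f_{n+1}\circ S_n+f_n-\log\det\nabla S_n.$$
Outside $B_R$, (23) and Step 2 give $|q_n|\le Ch\Lambda|x|$. On $B_R$, make three changes: replace $u_n$ by $\nabla f_n$, multiply the first bracket by $\chi$, and replace $f_{n+1}$ by $\log E_hF_n$. Each costs at most $h\,\mathsf o$, by (22), (23) and the bound on $1-\chi$. The resulting expression vanishes by (18). This proves (iii).

A change of variables, (iii), and the tail bound on $\mu_n$ now give
$$(S_n)_\#(e^{-q_n}\mu_n)=\mu_{n+1},\qquad\int(1+|x|)\big(|q_n|+|e^{-q_n}-1|\big)d\mu_n\le h\,\mathsf o. \tag{24}$$

**Step 4 (Normalization and initial error).** The masses $Z_n=\int\mu_n$ satisfy $|\log Z_n|\le C\theta$. By (24), $|\log Z_{n+1}-\log Z_n|\le h\,\mathsf o$. Subtracting $\log Z_n$ from $f_n$ therefore preserves (i)–(iii), (24), the reference bounds, and $|f_n|\le C\theta$. We make this normalization.

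Definition 1 gives $Z_0\mu_0=e^{O(\epsilon^2)}\rho_0^{\chi_0}\pi^{1-\chi_0}$. Choose $C_0$ so large that
$$(1-\chi_0)|V-V_0|\le\epsilon^2\ \text{ on }B_{R_0},\qquad\int_{|x|>R_0}e^{2a|x|^2}d(\rho_0+\pi)\le\epsilon^2.$$
Since $\rho_0^{\chi_0}\pi^{1-\chi_0}\le\rho_0+\pi$, it follows that $Z_0=1+O(\epsilon^2)$ and
$$\|\mu_0-\rho_0\|_{L_1}\le C\epsilon^2,\qquad|\log(\rho_0/\mu_0)|\le C\epsilon^2+C|x|^21_{|x|>R_0}.$$
This proves (iv) for small $c$.

Write $\mathcal K_n=\mathrm{KL}(\mu_n|\tilde\pi)=\int f_n\,d\mu_n$. By (9), $\int f_0\,d\rho_0\le\mathrm{KL}(\rho_0|\tilde\pi)$. Hence $\mathcal K_0\le\mathrm{KL}(\rho_0|\pi)+C\theta\epsilon^2$.

**Step 5 (Decay of entropy).** By (24) and the formula for $q_n$,
$$\mathcal K_{n+1}=\int(f_{n+1}\circ S_n)e^{-q_n}d\mu_n\le\mathcal K_n+\int(W\circ S_n-W-\log\det\nabla S_n)\,d\mu_n+h\,\mathsf o.$$
Expand using (10), integrate by parts, and apply Lemma 1 with $\rho=\mu=\mu_n$. The last integral is at most
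$$-h\int u_n\cdot\nabla f_n\,d\mu_n+\mathsf Ph^2\|u_n\|_{\mu_n}^2.$$
Put $I_n=I(\mu_n|\tilde\pi)$. By (23) and (ii), $\int u_n\cdot\nabla f_n\,d\mu_n\ge I_n-\mathsf o$ and $\|u_n\|^2_{\mu_n}\le I_n+\epsilon$. Taking $\mathsf Ph\le\Lambda^{-4}$ gives
$$\mathcal K_{n+1}\le\mathcal K_n-h(1-\Lambda^{-4})I_n+Ch\beta.$$
By the Holley–Stroock perturbation lemma [BGL14], $\tilde\pi$ satisfies LSI with constant $\lambda e^{-\operatorname{osc}(V-W)}\ge\lambda e^{-4\epsilon^2}$. Since $t_n(\Lambda^{-4}+\epsilon^2)\to0$ uniformly in $n\le n_*$ as $\epsilon\to0$, we conclude that
$$\mathcal K_n\le\tfrac43e^{-2\lambda t_n}\mathrm{KL}(\rho_0|\pi)+\eta.$$

Finally, $y^2e^y\le C(1+|y|)(ye^y-e^y+1)$ for all real $y$. Integrating against $\tilde\pi$ with $y=f_n$ gives $\int f_n^2d\mu_n\le C\theta\mathcal K_n$. For $s=c/\theta$ with $c$ small,
$$\int e^{sf_n}d\mu_n\le1+s\mathcal K_n+s^2\int f_n^2d\mu_n\le1+\tfrac32s\mathcal K_n.$$
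If $\mathrm{KL}(\rho|\mu_n)\le2\eta$, then (9) gives $\int f_n\,d\rho\le\frac32\mathcal K_n+C\theta\eta$. Since $\log(\mu_n/\pi)\le f_n+2\epsilon^2$ and $\theta\eta=\epsilon/\theta$, property (v) follows. ∎

## 5. Stability

*Proof of Proposition 2.* Define
$$\mathcal B\phi=\operatorname{tr}\big((\nabla S_n)^{-1}\nabla\phi\big)-\phi\cdot(\nabla U_{n+1})\circ S_n,\qquad\mathcal C=\frac{\mathcal B-\mathcal A_{\mu_n}}h.$$
The two operators in the statement are $\mathcal A_{\mu_n}$ and $\mathcal C$. They are admissible by Proposition 1(i)–(ii).

Let $w=g_\rho-u_n$. Equation (5) becomes
$$\langle w,\phi\rangle_\rho=-\int\mathcal A_{\mu_n}\phi\,d\rho+\int e_n\cdot\phi\,d\rho-\nu\langle u_n,\phi\rangle_{\mathcal H}.$$
By (14), $\rho(|x|>R)\le C\epsilon/R^2$. Proposition 1(ii) therefore bounds the last two terms by $C\sqrt\beta\|\phi\|_\rho$ in absolute value. Take $\phi=w$. Applying (15) to the first term gives
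$$\|w\|_\rho\le\mathsf P\sqrt\epsilon, \tag{25}$$
so $\|g_\rho\|_{\mathcal H}\le\mathsf P$ by (13). Solving instead for the first term gives
$$\int\mathcal A_{\mu_n}w\,d\rho\le-\|w\|_\rho^2+C\sqrt\beta\|w\|_\rho\le C\beta. \tag{26}$$

Next, $\mathcal Bw=\big(\mathcal A_{\mu_{n+1}}(w\circ S_n^{-1})\big)\circ S_n$ has mean zero under $e^{-q_n}\mu_n$, by (24). Hence
$$\Big|\int\mathcal Cw\,d\mu_n\Big|=\frac1h\Big|\int\mathcal Bw\,(1-e^{-q_n})\,d\mu_n\Big|\le\mathsf o.$$
Together with (15) and (25), this shows $|\int\mathcal Cw\,d\rho|\le\mathsf P\epsilon$.

Since $T=S_n-hw$, Taylor's theorem and (10) give the pointwise bound
$$U_{n+1}\circ T-U_n-\log\det\nabla T\le q_n+h\mathcal A_{\mu_n}w+h^2\mathcal Cw+\mathsf Ph^2(|w|^2+|\nabla w|^2).$$
Integrate against $\rho$. By Proposition 1(iii) and (14), the first term contributes at most $h(\mathsf o+C\Lambda\epsilon/R)\le Ch\beta$. The second contributes at most $Ch\beta$ by (26). By Lemma 1 and (25), the last two together contribute at most $\mathsf Ph^2\epsilon\le h\beta$. ∎

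## 6. Space-time Discretization: The R-SVGD Algorithm

For $X=(X_1,\dots,X_N)$, let $\rho_X=\frac1N\sum_i\delta_{X_i}$ and $g_X=g_{\rho_X}$. The R-SVGD iteration is
$$X^{n+1}=\Phi(X^n),\qquad\Phi(X)_i=X_i-hg_X(X_i).$$
Testing (5) against kernel sections gives the linear system solved in [HBSL22, Section 7]:
$$\frac{1-\nu}N\sum_jk(X_i,X_j)g_X(X_j)+\nu g_X(X_i)=\frac1N\sum_j\big[k(X_i,X_j)\nabla V(X_j)-\nabla_2k(X_i,X_j)\big].$$
The only randomness is the initialization $X^0\sim\rho_0^{\otimes N}$.

**Theorem 2 (Finite-particle convergence).** *In the setting of Theorem 1, let $h=\Lambda^{-c_*d}$ and $N\ge\Lambda^{c_*d}/\epsilon$. There is an event $\Omega$, invariant under relabeling the particles, with $\mathbb P(\Omega^c)\le\exp(-N\epsilon/\log^3(1/\epsilon))$, such that*
$$\frac1N\mathrm{KL}\big(\mathrm{Law}(X^n\mid\Omega)\,\big|\,\pi^{\otimes N}\big)\le2e^{-2\lambda nh}\,\mathrm{KL}(\rho_0|\pi)+\frac\epsilon2\qquad\text{for }0\le n\le n_*.$$
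*The right side is at most $\epsilon$ when $n=n_*$.*

We first prove an empirical counterpart of Lemma 2.

**Lemma 4.** *Let $\mu$ be a reference density, $\mathcal D$ an admissible operator, and $X\sim\mu^{\otimes N}$. With probability at least $1-\mathsf Pe^{-N\epsilon}$, the measure $\rho_X$ is close to $\mu$ and satisfies (15).*

*Proof.* For a cell $A$, we have $\mathbb Ee^{sN\rho_X(A)}\le\exp(N\mu(A)(e^s-1))$. Taking $s=\log2$ and $s=-1$ shows that each of the first two conditions in (14) fails with probability at most $e^{-N\epsilon}$. The same holds for the third, because $\int\exp(a|x|^21_{|x|>R})d\mu\le e^\epsilon$. When (14) holds, the region $|x|>R$ contributes at most $\mathsf P\epsilon\|\phi\|_{\mathcal H}\le\mathsf P\sqrt\epsilon\|\phi\|_{\rho_X}$ to (15).

On $B_R$ we use Bernstein's inequality in a separable Hilbert space [Pin94]. For independent centered vectors with $\|\xi_i\|\le M$ and $\mathbb E\|\xi_i\|^2\le v$, it states that
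$$\mathbb P\Big(\Big\|\frac1N\sum_i\xi_i\Big\|>s\Big)\le2\exp\Big(-\frac{Ns^2}{2v+2Ms/3}\Big).$$
Apply it to the centered versions of the functionals $\phi\mapsto1_{|X_i|\le R}\mathcal D\phi(X_i)$ on $(\mathcal H,\|\cdot\|_\mu)$. Lemma 1 with $\rho=\mu$ gives $M\le\mathsf P/\sqrt\epsilon$ and $v\le\mathsf P$. A threshold $s=\mathsf P\sqrt\epsilon$ is therefore exceeded with probability at most $2e^{-N\epsilon}$. Finally, $\|\phi\|_\mu\le\mathsf P\|\phi\|_{\rho_X}$ under (14), again by Lemma 1. ∎

*Proof of Theorem 2.* Let $G_n$ be the set of configurations $X$ for which $\rho_X$ satisfies the hypotheses of Proposition 2. By Lemma 4,
$$\mu_n^{\otimes N}(G_n^c)\le\mathsf Pe^{-N\epsilon}. \tag{27}$$

**Step 1 (Injectivity on $G_n$).** Fix $X\in G_n$. Put $\Gamma_i=\Gamma(X_i)$, with $\Gamma$ defined from $\mu_n$, so that $\frac1N\sum_i\Gamma_i^2\le\mathsf P$. Let $Y$ satisfy $\|g_Y\|_{\mathcal H}\le\mathsf P$ and $\max_j|X_j-Y_j|\le r$. In (6) with $\rho=\rho_X$ and $\rho'=\rho_Y$, Lemma 1 gives
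$$|\Theta(X_j)-\Theta(Y_j)|\le\mathsf P(1+|X_j|)\phi^*(X_j)|X_j-Y_j|\le\mathsf P\Gamma_j\|\phi\|_{\rho_X}|X_j-Y_j|.$$
Take $\phi=g_X-g_Y$ and apply Lemma 1 once more to obtain
$$|(g_X-g_Y)(X_i)|\le\frac{\mathsf P}N\Gamma_i\sum_j\Gamma_j|X_j-Y_j|. \tag{28}$$

Suppose $X,Y\in G_n$ and $\Phi(X)=\Phi(Y)$. By Proposition 2, $|X_i-Y_i|\le\mathsf Ph\le r$, so (28) applies. Moreover,
$$X_i-Y_i=h(g_X-g_Y)(X_i)+h\big(g_Y(X_i)-g_Y(Y_i)\big).$$
Cauchy–Schwarz gives $|X-Y|\le\mathsf Ph|X-Y|\le\frac12|X-Y|$ in $\mathbb R^{dN}$. Thus $X=Y$.

**Step 2 (The Jacobian).** The map $\Phi$ is $C^1$, because $k$ is smooth and $V\in C^2$. At $X\in G_n$, with $T=\mathrm{id}-hg_X$, write
$$\nabla\Phi(X)=\operatorname{diag}\big(\nabla T(X_i)\big)(I-M),$$
where $M$ accounts for the dependence of $g_X$ on $X$. Letting $Y\to X$ in (28) bounds its blocks by $|M_{ij}|\le\mathsf Ph\Gamma_i\Gamma_j/N$. Hence $|\operatorname{tr}M|+|M|\le\mathsf Ph$, and (10) gives
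$$\log\det\nabla\Phi(X)\ge\sum_i\log\det\nabla T(X_i)-\mathsf Ph.$$
For $c_*$ large, $\mathsf P\le N\epsilon\Lambda^{-4}\le N\beta$. Proposition 2 therefore implies
$$\mu_n^{\otimes N}(X)\le e^{CNh\beta}\mu_{n+1}^{\otimes N}(\Phi(X))\det\nabla\Phi(X)\qquad\text{on }G_n.$$
By Step 1 and the area formula, we obtain an inequality of measures:
$$\Phi_\#(1_{G_n}\mu_n^{\otimes N})\le e^{CNh\beta}\mu_{n+1}^{\otimes N}. \tag{29}$$

**Step 3 (Iteration).** Define
$$\Omega_0=\Big\{\prod_i\frac{\rho_0}{\mu_0}(X_i^0)\le e^{N\eta/2}\Big\},\qquad\Omega_{n+1}=\Omega_n\cap\{X^n\in G_n\},\qquad\Omega=\Omega_{n_*}.$$
These events are invariant under relabeling. Proposition 1(iv) and Markov's inequality give $\mathbb P(\Omega_0^c)\le e^{-cN\eta}$. Since $Ct_{n_*}\beta\le\eta/2$, induction using (29) gives
$$\mathbb P(\Omega_n,\ X^n\in\cdot\,)\le e^{N\eta}\mu_n^{\otimes N}\qquad\text{for }n\le n_*.$$
Combining this with (27),
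$$\mathbb P(\Omega^c)\le e^{-cN\eta}+n_*\mathsf Pe^{N\eta-N\epsilon}\le e^{-N\epsilon/\theta^3},$$
where we used $n_*\mathsf P\le(N\epsilon)^3$.

The law $\mathbb Q_n$ of $X^n$ given $\Omega$ thus satisfies $\mathbb Q_n\le2e^{N\eta}\mu_n^{\otimes N}$, so $\mathrm{KL}(\mathbb Q_n|\mu_n^{\otimes N})\le2N\eta$. By superadditivity of relative entropy, its one-particle marginal $\bar\rho$ satisfies $\mathrm{KL}(\bar\rho|\mu_n)\le2\eta$. Finally,
$$\frac1N\mathrm{KL}(\mathbb Q_n|\pi^{\otimes N})\le2\eta+\int\log\frac{\mu_n}\pi\,d\bar\rho,$$
and Proposition 1(v) completes the proof. ∎

The next bounds involve no conditioning.

**Corollary 2 (The last iterate).** *In Theorem 2, for every measurable $\varphi$ with $|\varphi|\le1$,*
$$\mathbb E\Big|\frac1N\sum_i\varphi(X_i^{n_*})-\int\varphi\,d\pi\Big|^2\le5\epsilon,\qquad\mathrm{TV}\big(\mathrm{Law}(X_1^{n_*}),\pi\big)\le\sqrt\epsilon.$$
*In the analytic case, for all large $N$, one can take*
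$$\epsilon=O\Big(\frac{(\log N)^{c_*d}}N\Big),\qquad n_*=O\big((\log N)^{c_*d+1}\big).$$

*Proof.* Let $D$ be the integration error. Under $\pi^{\otimes N}$, Hoeffding's lemma gives $\mathbb Ee^{sD}\le e^{s^2/(2N)}$ for all $s$, and hence $\mathbb Ee^{ND^2/4}\le\sqrt2$. By (9), $\mathbb E[D^2\mid\Omega]\le4\epsilon+2/N$. The event $\Omega^c$ has probability at most $\mathsf o$, which proves the first bound. Superadditivity and Pinsker's inequality bound the total variation distance by $\sqrt{\epsilon/2}+\mathsf o$. For the last assertion, take $\Lambda=C\log N$ and $\epsilon=\Lambda^{c_*d}/N$, and use Remark 1(ii). ∎

**Remark 3.** Table 1 compares these results with earlier ones. The rows have different hypotheses. In particular, the KSD and Fisher information bounds do not need LSI or analyticity. We do not know whether the exponent $O(d)$ can be replaced by an absolute constant.

| Method | Reference | Quantity controlled | Source condition | Iterations |
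|---|---|---|---|---|
| Langevin Monte Carlo | [VW19] | KL $\le\epsilon$ | No | $\tilde O(1/\epsilon)$ |
| SVGD | [LGLN26] | KSD$^2=O(1/N)$, time average | No | $N^2$ |
| Time-discretized R-SVGF | [HBSL22] | KL $\le\epsilon$ | Yes | Depends on $(R_n)$ |
| R-SVGD | [HBBG26] | Fisher information, time-averaged mean law | Yes | Polynomial in $N$ |
| Time-discretized R-SVGF | Theorem 1 | KL $\le\epsilon$ | No | $(\log(1/\epsilon))^{O(d)}$ |
| R-SVGD | Corollary 2 | Mean squared error $\tilde O(1/N)$, last iterate | No | $(\log N)^{O(d)}$ |

*Table 1. Iteration complexities in fixed dimension. The last two rows are for the analytic case.*

## References

[ATW06] M. Arnaudon, A. Thalmaier, F.-Y. Wang. Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below. *Bull. Sci. Math.* 130, 2006.

[BBG25] S. Banerjee, K. Balasubramanian, P. Ghosal. Improved finite-particle convergence rates for Stein variational gradient descent. *ICLR*, 2025.

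[BG94] G. Benettin, A. Giorgilli. On the Hamiltonian interpolation of near-to-the-identity symplectic mappings with application to symplectic integration algorithms. *J. Stat. Phys.* 74, 1994.

[BGL14] D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators.* Springer, 2014.

[BGMZ18] J.-B. Bardet, N. Gozlan, F. Malrieu, P.-A. Zitt. Functional inequalities for Gaussian convolutions of compactly supported measures: explicit bounds and dimension dependence. *Bernoulli* 24, 2018.

[BV23] N. M. Boffi, E. Vanden-Eijnden. Probability flow solution of the Fokker–Planck equation. arXiv:2206.04642.

[CCCF26] L. Chizat, M. Colombo, R. Colombo, X. Fernández-Real. Quantitative local convergence of mean-field Stein variational gradient flow. arXiv:2605.09456.

[CSW24] J. A. Carrillo, J. Skrzeczkowski, J. Warnett. The Stein-log-Sobolev inequality and the exponential rate of convergence for the continuous Stein variational gradient descent method. Preprint, 2024.

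[HBBG26] Y. He, K. Balasubramanian, S. Banerjee, P. Ghosal. Finite-particle rates for regularized Stein variational gradient descent. arXiv:2602.05172.

[HBSL22] Y. He, K. Balasubramanian, B. K. Sriperumbudur, J. Lu. Regularized Stein variational gradient flow. arXiv:2211.07861.

[HL97] E. Hairer, C. Lubich. The life-span of backward error analysis for numerical integrators. *Numer. Math.* 76, 1997.

[ISH25] V. Ilin, P. Sushko, J. Hu. Score-based deterministic density sampling. arXiv:2504.18130.

[JKO98] R. Jordan, D. Kinderlehrer, F. Otto. The variational formulation of the Fokker–Planck equation. *SIAM J. Math. Anal.* 29, 1998.

[KSA+20] A. Korba, A. Salim, M. Arbel, G. Luise, A. Gretton. A non-asymptotic analysis for Stein variational gradient descent. *NeurIPS*, 2020.

[LGLN26] Z. Liu, S. Ghosh, Y. Lu, T. Nowicki. Improved analysis of Stein variational gradient descent. arXiv:2612.41400.

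[LW16] Q. Liu, D. Wang. Stein variational gradient descent: a general purpose Bayesian inference algorithm. *NeurIPS*, 2016.

[Pin94] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* 22, 1994.

[RZ10] C. Rieger, B. Zwicknagl. Sampling inequalities for infinitely smooth functions, with applications to interpolation and machine learning. *Adv. Comput. Math.* 32, 2010.

[TdH26] T. Teolis, M. V. de Hoop. Target-adapted Green–Bessel SVGD: uniform-in-time propagation of chaos and last-iterate consistency. arXiv:2609.08122.

[VW19] S. Vempala, A. Wibisono. Rapid convergence of the unadjusted Langevin algorithm: isoperimetry suffices. *NeurIPS*, 2019.

[XL24] Y. Xu, Q. Li. Forward-Euler time-discretization for Wasserstein gradient flows can be wrong. arXiv:2406.08209.
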